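# Focal Collapse: No Proper Anchor Preserves the Posterior under Repeated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted probabilities are often reused as training targets. The Focal Calibration Loss (FCL) of Liang et al. adds a Brier anchor of weight $\lambda$ to the focal loss, which keeps one round of training close to its target. We ask whether this protection lasts when each model is distilled into the next. It does not, even with infinite data and exact minimization.

For every proper anchor, the generations converge to a finite set that does not depend on the anchor. For every smooth anchor and almost every posterior, the limit is uniform on $m$ classes, where $m$ is bounded in terms of the focusing parameter $\gamma$ alone. With at least three labels and $\gamma=1$, the possible counts are $3,\dots,7$. For FCL on a long-tailed posterior we determine the limit exactly: three classes survive at $\gamma=1$ and five at $\gamma=4$. Accumulating all earlier generations does not prevent the collapse, and we characterize the schedules of increasing $\lambda$ that can. The case without an anchor answers, for finite alphabets, a question of Shah, Cardone and Dytso.

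## 1. Introduction

A classifier's probabilities often outlive the classifier. They become soft labels for a student, whose outputs become soft labels in turn [6]. Under a strictly proper loss, this chain is harmless at the population level, because each student reproduces its teacher. Under an improper loss, a small bias is applied once per generation.

Focal loss [2] is improper [4]. Liang, Zheng, Zhang and Chen [1] control its bias by adding a proper term:

$$
\mathcal L_{\rm FCL}^{\gamma,\lambda}(q,y)=\underbrace{-(1-q_y)^\gamma\log q_y}_{\text{focal term}}+\underbrace{\lambda\|q-e_y\|_2^2}_{\text{anchor}} .
$$

They show that the risk minimizer lies within $\sqrt{\log K/\lambda}$ of the posterior, and within $O(1/\lambda)$ of an interior posterior. This suggests a question: **does the anchor still hold after many generations, and if not, would another proper anchor?**

Focal loss is usually described as an entropy regularizer [3], so one might expect a slow drift toward the uniform distribution on all $K$ labels. We show that all but a bounded number of labels disappear instead. Our contributions are:

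1. **Convergence for every anchor.** Every distillation sequence converges, and the finite set of possible limits is the same for all anchors (Theorem 5.1).
2. **The number of surviving classes.** For smooth anchors and almost every posterior, the limit is uniform on $m$ classes. We give a window for $m$ that depends only on $\gamma$, and every integer strictly inside it occurs (Theorem 5.2).
3. **The exact limit for long tails.** Under FCL, Zipf and random posteriors on many labels collapse to the smallest count in the window (Theorem 5.3).
4. **A sharp criterion for schedules.** With anchor weights $\lambda_n$ and data replacement rates $\alpha_n$, collapse from every tie-free posterior occurs exactly when $\sum_n\alpha_n/(1+\lambda_n)=\infty$ (Theorem 5.5).

These theorems concern exact risk minimizers, as do those of [1]. We report no network experiments.

## 2. Related work

**One round of focal training.** Charoenphakdee et al. [4] invert the focal risk minimizer in closed form and introduce the function $w$ and the two thresholds used below. Komisarenko and Kull [5] factor the focal loss into a proper loss and a link. Liang et al. [1] compute the first-order bias of FCL in terms of $\psi=-w$ and note that $\psi$ is not injective. That non-monotonicity drives our results.

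**Several rounds.** The closest work is by Shah, Cardone and Dytso [7]. For plain focal loss, they show that one round can suppress very small probabilities, and that it raises entropy when no such suppression occurs. They compute three rounds in an example and leave convergence of the recursion open [7, Remark 4]. We know of no earlier result on its limit, with or without an anchor.

**Model collapse.** Recursive training can lose tails through sampling and approximation error [8], and self-distillation can amplify norm regularization [9]. Accumulating data prevents collapse in several models [10]. Here there is no sampling error and no restriction on the model, and accumulation fails.

**Mass-conserving gradient flows.** The formal large-$\lambda$ limit of FCL distillation is $\dot p_k=w(p_k)-K^{-1}\sum_jw(p_j)$. Equations of this type arise in viscoelasticity [11, 12]. From that literature we take the use of a potential and the idea that distinct coordinates separate on the unstable branch. We exclude saddle points by the stable-manifold method of Lee et al. [13].

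## 3. Preliminaries

**Setting.** Fix $\gamma>0$ and $K\ge2$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $u_S$ the uniform distribution on a set $S$ of labels. With $0\cdot\infty=0$, put

$$
\phi(t)=-(1-t)^\gamma\log t,\qquad \Phi(q;p)=\sum_kp_k\phi(q_k).
$$

**Anchors.** An *anchor* is a loss $A(q,y)\in(-\infty,\infty]$ whose expectation $A(q;p)=\sum_yp_yA(q,y)$ satisfies $A(q;p)\ge A(p;p)=:L(p)$, with $L$ finite and continuous on $\Delta$. Any weight is absorbed into $A$. Zero, the log loss and every bounded proper loss are anchors.

An anchor is *smooth* if it has the Savage form [14]

$$
A(q,y)=-\beta\log q_y-h(q)-\langle\nabla h(q),e_y-q\rangle ,
$$

where $\beta\ge0$ and $h$ is $C^3$ near $\Delta$ and convex on $\Delta$. This class contains all nonnegative combinations of log, Brier and spherical losses. No symmetry between labels is required. FCL has $\beta=0$ and $h(q)=\lambda(\|q\|_2^2-1)$.

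**Distillation.** Let $R(q;p)=\Phi(q;p)+A(q;p)$. A *distillation sequence* from a posterior $\eta$ is any sequence with

$$
p^0=\eta,\qquad p^{n+1}\in\operatorname*{arg\,min}_{q\in\Delta}R(q;p^n).
$$

Minimizers need not be unique. For FCL and $p\in\Delta^\circ$ the minimizer is unique, and we write it as $T_\lambda p$.

## 4. The potential of the focal loss

### 4.1 An exact decomposition

Define

$$
w(t)=-t\phi'(t)=(1-t)^\gamma\Big(1+\gamma\,\frac{t\log(1/t)}{1-t}\Big),\qquad W(p)=\sum_k\int_0^{p_k}w(t)\,dt,
$$

with $w(0)=1$ and $w(1)=0$.

**Proposition 4.1 (Ascent identity).** *Let $D(p,q)=\sum_k\int_{p_k}^{q_k}(t-p_k)\,w(t)\,dt/t\ge0$. For every anchor, whenever $R(q;p)<\infty$,*

$$
W(q)-W(p)=\big[R(p;p)-R(q;p)\big]+\big[A(q;p)-A(p;p)\big]+D(p,q).\tag{1}
$$

The anchor enters (1) through a nonnegative term. So a student that scores at least as well as its teacher on the teacher's labels cannot have smaller $W$, whichever anchor is used.

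### 4.2 Shape and stationary points

**Lemma 4.2 (Shape of $w$).**

1. *$w(t)-tw'(t)>0$ on $(0,1)$, so $\phi$ is strictly convex.*
2. *There are $0<t_*<t_1<1/2$ such that $w'>0$ on $(0,t_*)$, $w'<0$ on $(t_*,1)$, $w''(t_*)<0$ and $w(t_1)=1$.*
3. *If $0<b<t_*<a$ and $w(a)=w(b)$, then $|w'(a)|<2w'(b)$.*

Convexity and the two thresholds are known [4, 5, 7]. Part 3 is what rules out stable nonuniform limits. Put

$$
w_*=w(t_*),\qquad m_0=\lceil1/t_1\rceil\ge3,\qquad \mathcal Z=\{z\in\Delta:\ w(z_k)\text{ is constant over the support of }z\}.
$$

**Lemma 4.3 (Stationary set).** *The set $\mathcal Z$ is finite. Each of its points either equals some $u_S$, or takes exactly two nonzero values $b<t_*<a<t_1$ and has more than $m_0$ nonzero coordinates.*

## 5. Theoretical analysis

We first find the possible limits, then determine which one is reached, and finally allow the training recipe to vary. The Supplementary Material contains the proofs.

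### 5.1 Core Result 1: the possible limits do not depend on the anchor

**Theorem 5.1 (Convergence).** *For every anchor, the fixed points of distillation are exactly the points of $\mathcal Z$. Every distillation sequence, from every $\eta\in\Delta$, converges to one of them.*

The limit therefore has at most two distinct nonzero probabilities. With smoothness, almost every limit has only one.

**Theorem 5.2 (Collapse).** *Fix a smooth anchor. For Lebesgue-almost every $\eta$, every distillation sequence from $\eta$ converges to some $u_S$, and $m=|S|$ satisfies*

$$
\min\{K,\,1/t_1\}\le m\le1/t_* .\tag{2}
$$

*For each $k\notin S$,*

$$
\frac{p_k^{n+1}}{p_k^n}\longrightarrow\frac{1+\beta}{w(1/m)+\beta}.\tag{3}
$$

*Conversely, if $1/t_1<|S|<1/t_*$, then $u_S$ attracts a neighborhood of itself in $\Delta$. One neighborhood works for all anchors.*

For FCL, (3) gives

$$
\frac1n\,\mathrm{KL}(\eta\,\|\,p^n)\longrightarrow\Big(\sum_{k\notin S}\eta_k\Big)\log w(1/m).
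$$

Given the surviving set, the Brier weight does not even affect the eventual rate at which the other classes vanish.

### 5.2 Core Result 2: long tails reach the smallest count

**Theorem 5.3 (Selection).** *Use FCL with a fixed $\lambda\ge0$. Assume that $1/t_1$ is not an integer, and let $0<\epsilon<1/2$. There is a constant $C=C(\gamma,\lambda,\epsilon)$ with the following property. If $K>m_0$, $\eta_1\ge\dots\ge\eta_K>0$, and*

$$
\sum_{k\ge m_0}\eta_k\ge\epsilon,\qquad \eta_{m_0+1}^{-1/2}-\eta_{m_0}^{-1/2}\ge C,\tag{4}
$$

*then $p^n\to u_{\{1,\dots,m_0\}}$.*

This statement has no exceptional null set, and $C$ does not depend on $K$. The assumption on $1/t_1$ excludes only countably many $\gamma$, since $w(1/m)=1$ has at most one solution $\gamma>0$ for each $m\ge2$.

**Corollary 5.4 (Many labels).** *Fix $\gamma$ and $\lambda$ as in Theorem 5.3. The limit is uniform on the $m_0$ most likely classes:*

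1. *for the Zipf posterior $\eta_k\propto1/k$, when $K$ is large enough;*
2. *for a uniformly random $\eta\in\Delta$, with probability tending to one as $K\to\infty$.*

*Both statements persist if one class has a fixed mass $\rho\in(0,1)$ and the remaining mass is spread in the stated way.*

For example, take $\gamma=1$ and a posterior with mass $0.9$ on one label and a sufficiently long Zipf tail. It converges to $(\frac13,\frac13,\frac13,0,\dots,0)$.

### 5.3 Core Result 3: growing anchors and accumulated data

Let the weight $\lambda_n\ge0$ vary, and let generation $n$ replace a fraction $\alpha_n\in(0,1]$ of the training pool:

$$
p^{n+1}=(1-\alpha_n)p^n+\alpha_nT_{\lambda_n}p^n,\qquad p^0=\eta\in\Delta^\circ .\tag{5}
$$

The choice $\alpha_n=1/(n+2)$ keeps the original labels and all earlier generations with equal weight.

**Theorem 5.5 (Schedule criterion).** *Let $\Lambda=\sum_n\alpha_n/(1+\lambda_n)$.*

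1. *If $\Lambda=\infty$, then (5) converges to a point of $\mathcal Z$. If the coordinates of $\eta$ are distinct, the limit has at most $\lceil1/t_*\rceil$ nonzero coordinates.*
2. *If $\Lambda<\infty$, then (5) converges and $\|p^\infty-\eta\|_\infty\le2w_*\Lambda$. The limit has full support for every $\eta$ in some neighborhood of the uniform distribution.*

Thus $\lambda_n=n\log(n+2)$ grows too slowly to prevent collapse when the pool is replaced. With full accumulation, $\lambda_n=\log(n+2)$ still grows too slowly.

### 5.4 New and inherited ingredients

The function $w$, its unimodality and the one-round optimality equations are inherited from [1, 4, 7]. Identity (1) is an elementary instance of the Savage representation, and the ascent and stable-manifold techniques are standard. To our knowledge, Lemma 4.2(3), Lemma 4.3 and the results of this section are new.

The two-valued points of $\mathcal Z$ do occur. At $\gamma=1$, follow the pairs with $w(a)=w(b)$ as $b$ runs from $0$ to $t_*$. The sum $3a+b$ passes from $3/e>1$ to $4/e^2<1$, so some $(a,a,a,b)$ is a fixed point. The list of fixed points in [7, Corollary 1(3)], which contains only uniform distributions, therefore needs these additions.

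## 6. Explicit class counts

Evaluating $w$ and $w'$ at $1/m$ gives, for $m\ge2$,

$$
m>\frac1{t_1}\iff\Big(1-\frac1m\Big)^{\gamma}\Big(1+\frac{\gamma\log m}{m-1}\Big)>1,\qquad m<\frac1{t_*}\iff m-\frac{2(m-1)}{\log m}<\gamma .
$$

At $\gamma=1$, the thresholds are $t_1=e^{-1}$ and $t_*=e^{-2}$. Neither end of the window is an integer in any column below, so the listed counts are exactly those reached with positive probability when $K$ is large enough.

| $\gamma$ | $(0,0.02]$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Counts for any smooth anchor | 3–4 | 3–7 | 4–9 | 4–11 | 5–13 | 6–15 |
| Long-tail count $m_0$ for FCL | 3 | 3 | 4 | 4 | 5 | 6 |

The operating point $(\gamma,\lambda)=(4,1.5)$ of [1] leaves between 5 and 13 classes, however large the label set. The first column shows a discontinuity. At $\gamma=0$ every posterior is preserved, while an arbitrarily small $\gamma>0$ typically leaves at most four classes.

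## 7. Discussion

**Why an entropy regularizer loses classes.** The potential $W$ is not concave, because $w$ increases on $(0,t_*)$. Two rare classes of different sizes are pushed apart, while two common classes are pulled together. The resulting limit flattens the head of the distribution and deletes its tail.

**What does prevent it.** By (1), adding the label-free term $W(q)$ makes the anchored loss strictly proper. Alternatively, one can stop the gradient through the factor $(1-q_y)^\gamma$. This replaces $w$ by the decreasing function $(1-t)^\gamma$. Equation (9) below then shows that the smallest probability never decreases under a Brier anchor, although the loss remains improper.

**Finite networks.** Identity (1) can be averaged over any training set. It applies to any student whose training loss on the teacher's soft labels is at most the teacher's own. The average of $W$ is therefore nondecreasing along such a chain, regardless of architecture or optimizer.

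## 8. Limitations

The label set is finite, and the limit theorems assume exact minimization with no fresh labels. We do not prove that trained networks reach these limits. Theorem 5.2 needs a smooth anchor and does not decide whether an integer endpoint of the window occurs. Theorem 5.3 fixes $\lambda$ before $K$ grows, and we do not know which count is selected when $\lambda$ grows with $K$.

## 9. Conclusion

A proper anchor limits the distortion of one round of focal training, but it leaves the fixed points unchanged. A smooth anchor also leaves their linear stability unchanged. Repeated distillation then typically retains a bounded number of equally likely classes, with the bound set by $\gamma$ alone.

## Supplementary Material: Proofs

### S1. Proposition 4.1 and Lemmas 4.2 and 4.3

**Proof of Proposition 4.1.** Since $\phi'(t)=-w(t)/t$, the $k$th term of $D(p,q)$ equals $\int_{p_k}^{q_k}w+p_k(\phi(q_k)-\phi(p_k))$. Sum over $k$ and substitute $\Phi=R-A$. ∎

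**Proof of Lemma 4.2.** Write $w=(1-t)^\gamma(1+\gamma r(t))$, where

$$
r(t)=\frac{t\log(1/t)}{1-t}=\int_0^\infty\frac{t}{(t+u)(1+u)}\,du .
$$

Then $w/t=(1-t)^\gamma(1/t+\gamma r/t)$ is a product of positive functions with negative derivatives. This proves part 1.

The sign conditions $f'>0$, $f''<0$, $f'''>0$ are preserved under composition, by the chain rule. They hold for $x\mapsto1-e^{-x}$, for $r$ (differentiate under the integral), and for $y\mapsto\log(1+\gamma y)$. Hence

$$
\ell(x):=\log w(1-e^{-x})=-\gamma x+\log\big(1+\gamma r(1-e^{-x})\big)
$$

satisfies $\ell''<0<\ell'''$. Also $\ell(0)=0$, $\ell'(0^+)=\infty$ and $\ell(\infty)=-\infty$. So $\ell$ has a unique, nondegenerate maximum and a unique positive zero. Since $w(1/2)=2^{-\gamma}(1+\gamma\log2)<1$, part 2 follows.

For part 3, let $x_b<x_a$ correspond to $b<a$. The function $\ell'$ is strictly convex, so

$$
0=\int_{x_b}^{x_a}\ell'<\tfrac12(x_a-x_b)\big(\ell'(x_a)+\ell'(x_b)\big).
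$$

Since $\ell'=(1-t)w'/w$, this gives $(1-a)|w'(a)|<(1-b)w'(b)$. Finally, $w(a)=w(b)>1$ forces $a<t_1<1/2$. ∎

**Proof of Lemma 4.3.** Unimodality shows that a point of $\mathcal Z$ has at most two nonzero values, located as stated.

Define $\sigma:(0,t_*]\to[t_*,t_1)$ by $w(\sigma(b))=w(b)$. This map is analytic on $(0,t_*)$. It extends analytically past $t_*$, because there $w_*-w=\zeta^2$ with $\zeta$ analytic and $\zeta'(t_*)\ne0$, and $\sigma=\zeta^{-1}\circ(-\zeta)$. On $(0,t_*)$ we have $\sigma'(b)=w'(b)/w'(\sigma(b))<-1/2$, and $\sigma'(b)\to-\infty$ as $b\to0$.

A two-valued point satisfies $j\sigma(b)+lb=1$ with $j,l\ge1$ and $j+l\le K$. The left side is strictly monotone near $0$ and analytic on $(0,t_*]$, so there are finitely many solutions.

If $j+l\le m_0$, then $1\le(m_0-1)\sigma(b)+b$. The right side decreases in $b$, because $m_0-1\ge2$. It is therefore below $(m_0-1)t_1<1$, a contradiction. ∎

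### S2. Theorem 5.1

We use two local facts.

**Fact A.** *If $p^n\to z\in\mathcal Z$ and $\Phi(q^n;p^n)\le\Phi(p^n;p^n)$, then $q^n\to z$.*

The function $\Phi$ is jointly lower semicontinuous, and $p\mapsto\Phi(p;p)$ is continuous. So every limit point $q$ of $(q^n)$ satisfies $\Phi(q;z)\le\Phi(z;z)$. If $z$ is a vertex, this forces $q=z$. Otherwise, let $S$ be the support of $z$ and $\mu_z>0$ the common value of $w$ on it. Strict convexity gives

$$
\Phi(q;z)\ge\Phi(z;z)-\mu_z\sum_{k\in S}(q_k-z_k)\ge\Phi(z;z),
$$

with equality throughout only if $q=z$.

Every minimizer $q$ of $R(\cdot\,;p)$ has $\Phi(q;p)\le\Phi(p;p)$, by propriety of $A$. Each $z\in\mathcal Z$ is therefore the unique minimizer of $R(\cdot\,;z)$.

**Fact B.** *If $z\notin\mathcal Z$, there are $v=e_i-e_j$ with $z_i,z_j>0$, and $c,s_0>0$, such that for all $p\in\Delta$ near $z$ and $0\le s\le s_0$,*

$$
p+2sv\in\Delta,\qquad\Phi(p+sv;p)\le\Phi(p;p)-cs .
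$$

Choose $i,j$ in the support with $w(z_i)>w(z_j)$. The derivative in $s$ is $p_i\phi'(p_i+s)-p_j\phi'(p_j-s)$. It is continuous and equals $w(z_j)-w(z_i)<0$ at $(p,s)=(z,0)$.

**Proof of Theorem 5.1.** Let $\operatorname{gap}_n=R(p^n;p^n)-R(p^{n+1};p^n)\ge0$. Since $W$ is bounded, (1) shows that $\operatorname{gap}_n\to0$ and $D(p^n,p^{n+1})\to0$. Now $D(p,q)\ge\sum_k\int_{p_k}^{q_k}(t-p_k)w(t)\,dt$, and this lower bound is continuous and positive for $p\ne q$. Hence $p^{n+1}-p^n\to0$.

Suppose a subsequence converges to $z\notin\mathcal Z$. Take $v$ and $c$ from Fact B, and put $q=p+sv$. Affinity of $A(q;\cdot)$ and propriety give

$$
2L(q)=A(q;p)+A(q;p+2sv)\ge A(q;p)+L(p+2sv).
$$

Using $q$ as a competitor, we obtain along the subsequence

$$
\operatorname{gap}_n\ge cs-\big[2L(p^n+sv)-L(p^n)-L(p^n+2sv)\big].
$$

By continuity, the bracket tends to its value at $z$. The function $s\mapsto L(z+sv)$ is concave on an open interval around $0$, so it has a finite right derivative at $0$. The bracket at $z$ is therefore $o(s)$. A small fixed $s$ now contradicts $\operatorname{gap}_n\to0$.

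All limit points thus lie in the finite set $\mathcal Z$. Since the steps tend to zero, there is only one. Applying this to constant sequences shows that every fixed point lies in $\mathcal Z$. ∎

### S3. Theorem 5.2

We use the following form of the center-stable manifold theorem [15, Theorem III.7]. Let $F$ be a $C^1$ local diffeomorphism of a Euclidean space with a fixed point $z$, and suppose $F'(z)$ has an eigenvalue of modulus greater than one. Then, for some neighborhood of $z$, the points whose forward orbits stay in that neighborhood lie in an embedded $C^1$ disc of positive codimension.

**Step 1: the backward map.** Let $\eta\in\Delta^\circ$. All $p^n$ are interior, because $R(\cdot\,;p)$ is infinite on the boundary for interior $p$. Put $\kappa(t)=t/(w(|t|)+\beta)$. For a minimizer $q$ of $R(\cdot\,;p)$, the first-order conditions for $d=q-p$ read

$$
d_k=\kappa(q_k)\big(w(|q_k|)-\mu-[\nabla^2h(q)d]_k\big),\qquad\sum_kd_k=0,\tag{6}
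$$

for some scalar $\mu$.

Regard (6) as a linear system in $(d,\mu)$. Since $tw'(t)\to0$ as $t\to0$, both $\kappa(t)$ and $\kappa(t)w(|t|)=t-\beta\kappa(t)$ are $C^1$ on $(-1,1)$. So the coefficients of the system are $C^1$ in $q$.

The system is nonsingular at every non-vertex $q\in\Delta$. Indeed, a homogeneous solution has $d_k=0$ wherever $q_k=0$, and it satisfies

$$
\sum_{q_k>0}d_k^2/\kappa(q_k)+d^\top\nabla^2h(q)d=0.
$$

Convexity of $h$ gives $d=0$, and then $\mu=0$.

Hence $G(q)=q-d(q)$ is $C^1$ on a neighborhood of the non-vertex points of $\Delta$ in its affine hull, and

$$
p^n=G(p^{n+1}).
$$

**Step 2: linearization.** Let $z\in\mathcal Z$ be a non-vertex with support $S$ and common value $\mu_z$. Then $d(z)=0$ and $\mu(z)=\mu_z$. Let $V$ be the space of vectors with zero sum, and let $V_S$ consist of those supported on $S$.

For $k\notin S$, equation (6) gives

$$
[G'(z)v]_k=\frac{\mu_z+\beta}{1+\beta}\,v_k .\tag{7}
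$$

So $V_S$ is invariant, and $G'(z)$ acts on $V/V_S$ as this positive scalar.

On $V_S$, define the symmetric forms

$$
B(u,v)=\sum_{k\in S}\frac{u_kv_k}{\kappa(z_k)}+u^\top\nabla^2h(z)v,\qquad Q(u,v)=\sum_{k\in S}w'(z_k)u_kv_k .
$$

Differentiating (6) gives $B(u,G'(z)v)=(B-Q)(u,v)$. The form $B$ is positive definite, and so is $B-Q$ by Lemma 4.2(1). The eigenvalues of $G'(z)$ on $V_S$ are therefore positive. One of them is below $1$ exactly when $Q(v,v)>0$ for some $v\in V_S$.

Consequently $G$ has a local $C^1$ inverse $F$ at $z$. The derivative $F'(z)$ has an eigenvalue greater than one if

$$
\big(\,|S|<K\text{ and }\mu_z<1\,\big)\qquad\text{or}\qquad Q(v,v)>0\text{ for some }v\in V_S.\tag{8}
$$

**Step 3: classification.** If two coordinates $z_i,z_{i'}$ lie in $(0,t_*)$, then $v=e_i-e_{i'}$ gives (8). This covers $u_S$ with $|S|>1/t_*$, and every two-valued point whose smaller value is repeated.

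Any other two-valued point has $j$ copies of $a$ and one copy of $b$. Here $j\ge2$, because $a,b<1/2$. Let $v$ equal $1$ at the smaller coordinate and $-1/j$ at each larger one. Lemma 4.2(3) gives $Q(v,v)=w'(b)+w'(a)/j>0$.

Finally, $u_S$ with $2\le|S|<\min\{K,1/t_1\}$ has $\mu_z<1$. Thus (8) holds at every non-vertex point of $\mathcal Z$, except possibly the uniform points satisfying (2).

**Step 4: null sets.** Suppose $p^n\to z$ and (8) holds. For large $n$ we have $p^{n+1}=F(p^n)$, so $p^n$ lies in the center-stable disc $N$, which is a null set. Put $N_0=N\cap\Delta^\circ$ and $N_{i+1}=G(N_i)\cap\Delta^\circ$. Each $N_i$ is null because $G$ is $C^1$, and $\eta\in\bigcup_iN_i$. There are only finitely many such $z$.

An interior sequence cannot converge to a vertex. Indeed, $W(q)-W(e_k)=(1+o(1))(1-q_k)>0$ near $e_k$, whereas $W(p^n)$ is nondecreasing. With Theorem 5.1, this proves (2).

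For (3), divide (6) by $q_k=p_k^{n+1}$ and let $n\to\infty$.

**Step 5: the converse.** Let $z=u_S$ with $1/t_1<|S|<1/t_*$. Then $\mu_z>1$ and $w'(1/|S|)<0$. In

$$
W(q)-W(z)=\sum_k\int_{z_k}^{q_k}(w(t)-\mu_z)\,dt,
$$

each term is negative for $q$ near $z$, unless $q_k=z_k$. Choose a compact neighborhood $U$ of $z$ in $\Delta$ on which $z$ is the only maximizer of $W$ and the only point of $\mathcal Z$.

By Fact A, there is a neighborhood $U'$ from which every step lands in $U$, for every anchor. For small $\delta>0$, the neighborhood $\{p\in U:W(p)>W(z)-\delta\}$ lies in $U'$. It is invariant by (1), and Theorem 5.1 completes the proof. ∎

### S4. The FCL update

Let $p\in\Delta^\circ$ and $q=T_\lambda p$. The first-order conditions give

$$
q_k-p_k=\theta_k\big(w(q_k)-\mu\big),\qquad\theta_k=\frac{q_k}{w(q_k)+2\lambda q_k},\qquad\mu=\frac{\sum_k\theta_kw(q_k)}{\sum_k\theta_k}.\tag{9}
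$$

Equivalently, $p_k=g(q_k)$, where

$$
g(t)=t\,\frac{\mu+2\lambda t}{w(t)+2\lambda t},\qquad g'(t)=\frac{2\lambda t+\frac{g(t)}t\big(w(t)-tw'(t)\big)}{w(t)+2\lambda t}>0 .\tag{10}
$$

So $T_\lambda$ preserves the order of the coordinates, including strict inequalities. Equation (9) also gives

$$
\|T_\lambda p-p\|_\infty\le\min\{1,\,w_*/(2\lambda)\}\le2w_*/(1+\lambda).\tag{11}
$$

### S5. Theorem 5.3 and Corollary 5.4

Write $m=m_0$, $p=p^n$ and $q=p^{n+1}$, and let $\mu=\mu_n$ be as in (9). The constants $c_i>0$ depend only on $(\gamma,\lambda,\epsilon)$. For $k\ge m$ we have $q_k\le1/m<t_1$, so $w(q_k)\ge1$.

**Step 1: the top coordinate.** If $q_1>t_1$, then $w(q_1)=\min_kw(q_k)\le\mu$, and so $q_1\le p_1$. The indices $n$ with $p_1^{n+1}>t_1$ therefore form an initial segment $I$, possibly empty or infinite. Moreover, $p_1^n\le1-\epsilon$ for all $n$.

Put $\omega_n=\min\{1,w(q_1)\}$ and $\underline w=w(1-\epsilon)\in(0,1)$. Then $w(q_k)\ge\omega_n\ge\underline w$ for all $k$, and

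$$
\frac{q_k}{w_*+2\lambda}\le\theta_k\le\frac{q_k}{\underline w}.
$$

With $c_1=\underline w/(w_*+2\lambda)<1$, equation (9) yields

$$
\mu-\omega_n\ge c_1\sum_kq_k\big(w(q_k)-\omega_n\big),\tag{12}
$$

where every summand is nonnegative.

**Step 2: a product bound.** For $n\in I$, we have $p_1-q_1\ge c_2(\mu_n-\omega_n)$ with $c_2=t_1/(w_*+2\lambda)$. Hence $\sum_{n\in I}(\mu_n-\omega_n)\le1/c_2$.

For $k\ge m$, (10) gives $p_k/q_k\le\max\{1,\mu_n\}\le e^{\mu_n-\omega_n}$. So $\sum_{k\ge m}q_k\ge\epsilon e^{-1/c_2}$ throughout $I$. By (12),

$$
\mu_n-\omega_n\ge c_1\epsilon e^{-1/c_2}(1-\omega_n)\qquad(n\in I).
$$

Outside $I$ we have $\omega_n=1$. Thus $\sum_n(1-\omega_n)\le e^{1/c_2}/(c_1c_2\epsilon)$. Since $\omega_n\ge\underline w$, it follows that

$$
\prod_n\omega_n\ge c_3>0.\tag{13}
$$

**Step 3: the gap persists.** Let $\Gamma_n=(p_{m+1}^n)^{-1/2}-(p_m^n)^{-1/2}$. We find $\Gamma_*=\Gamma_*(\gamma,\lambda,\epsilon)>0$ such that

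$$
\Gamma_n\ge\Gamma_*\quad\Longrightarrow\quad\Gamma_{n+1}\ge\omega_n^{3/2}\,\Gamma_n .\tag{14}
$$

Define

$$
J_\mu(t)=g'(t)\Big(\frac t{g(t)}\Big)^{3/2}=\Big(\frac{2\lambda t}{\mu+2\lambda t}+\frac{w-tw'}{w+2\lambda t}\Big)\Big(\frac{w+2\lambda t}{\mu+2\lambda t}\Big)^{1/2}.
$$

Since $\mu+2\lambda t\ge\omega_n(1+2\lambda t)$, we have $J_\mu\le\omega_n^{-3/2}J_1$. As $t\to0$, both $w-1$ and $tw'$ equal $\gamma t\log(1/t)+O(t)$. Therefore

$$
J_1(t)=1-\tfrac\gamma2\,t\log(1/t)+O(t).
$$

Fix $0<\delta<\min\{t_*,1/m\}$ such that $J_1\le1$ on $(0,\delta]$.

*Case $q_m\le\delta$.* Then (14) holds because

$$
\Gamma_n=\tfrac12\int_{q_{m+1}}^{q_m}J_\mu(t)\,t^{-3/2}dt\le\omega_n^{-3/2}\,\Gamma_{n+1}.
$$

*Case $q_m>\delta$.* Put $c_4=c_1\delta\,(\min_{[\delta,1/m]}w-1)>0$. By (12), $\mu\ge\omega_n+c_4\ge\omega_n(1+c_4)$. Choose $\Gamma_*$ so large that

$$
w(t)+2\lambda t\le(1+c_4)^{1/2}\quad\text{for }t\le c_1^{-1}\Gamma_*^{-2},\qquad\underline w^{1/2}\big((1+c_4)^{1/4}-1\big)\Gamma_*\ge\delta^{-1/2}.\tag{15}
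$$

If $\Gamma_n\ge\Gamma_*$, then (10) gives $q_{m+1}\le p_{m+1}/c_1\le c_1^{-1}\Gamma_*^{-2}$. Using (10) again, $p_{m+1}/q_{m+1}\ge\omega_n(1+c_4)^{1/2}$. Hence

$$
\Gamma_{n+1}\ge\omega_n^{1/2}(1+c_4)^{1/4}\,\Gamma_n-\delta^{-1/2}\ge\omega_n^{1/2}\,\Gamma_n,
$$

which proves (14).

Take $C=c_3^{-3/2}\Gamma_*$. By (13), (14) and induction, $\Gamma_n\ge\Gamma_*$ for all $n$.

**Step 4: the limit.** By Theorem 5.1, $p^n\to z\in\mathcal Z$. Since $\omega_n\to1$, we have $z_1\le t_1$, so $z$ has at least $m$ nonzero coordinates.

Suppose $z_{m+1}>0$. The gap bound gives $z_m>z_{m+1}$ and $z_{m+1}\le\Gamma_*^{-2}$. By Lemma 4.3, $z_m\in(t_*,1/m]$, so $w(z_m)\ge1+c_4$. But (15) gives $w(z_{m+1})\le(1+c_4)^{1/2}$, contradicting $z\in\mathcal Z$.

The support of $z$ is therefore $\{1,\dots,m\}$, and Lemma 4.3 shows that $z$ is uniform on it. ∎

**Proof of Corollary 5.4.** For the Zipf posterior, the tail mass in (4) tends to one. The gap equals $(\sqrt{m+1}-\sqrt m)\big(\sum_{k\le K}1/k\big)^{1/2}$, which tends to infinity.

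For a uniformly random posterior, write $\eta_k=E_{(k)}/\sum_jE_j$, where $E_{(1)}\ge E_{(2)}\ge\cdots$ are the order statistics of independent standard exponentials. The gap is at least

$$
\tfrac12\Big(\sum_jE_j\Big)^{1/2}E_{(m)}^{-3/2}\big(E_{(m)}-E_{(m+1)}\big).
$$

The spacing is exponential with rate $m$. In probability, $\sum_jE_j\sim K$ and $E_{(1)}\sim E_{(m)}\sim\log K$. So the gap tends to infinity and the tail mass tends to one, in probability.

Adding a class of mass $\rho$ shifts the ranks by one and rescales the other masses by $1-\rho$. The same estimates apply with any $\epsilon<\min\{1/2,1-\rho\}$. ∎

### S6. Theorem 5.5

Put $\tau_n=\alpha_n/(1+\lambda_n)$ and $q^n=T_{\lambda_n}p^n$. By (11),

$$
\|p^{n+1}-p^n\|_\infty\le2w_*\tau_n.\tag{16}
$$

**Part 2.** Summing (16) gives convergence and the distance bound. Choose $N$ with $2w_*\sum_{n\ge N}\tau_n<1/(3K)$. By Fact A, each update fixes the uniform distribution and is continuous there. So for $\eta$ close enough to uniform, every coordinate of $p^N$ exceeds $2/(3K)$. Every coordinate of the limit then exceeds $1/(3K)$.

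**Part 1: convergence.** Let $R_n$ be the risk with weight $\lambda_n$, and let $\operatorname{gap}_n=R_n(p^n;p^n)-R_n(q^n;p^n)$. Convexity of $R_n(\cdot\,;p^n)$ and (1) give

$$
W(p^{n+1})-W(p^n)\ge\alpha_n\operatorname{gap}_n+D(p^n,p^{n+1}).\tag{17}
$$

As in S2, the steps tend to zero.

Near a point outside $\mathcal Z$, Fact B gives $\operatorname{gap}_n\ge cs-2\lambda_ns^2$ for $0\le s\le s_0$. Take $s=\min\{s_0,c/4\}/(1+\lambda_n)$. By compactness, for each $\delta>0$ there is $c_\delta>0$ such that

$$
\operatorname{dist}(p^n,\mathcal Z)\ge\delta\quad\Longrightarrow\quad\operatorname{gap}_n\ge c_\delta/(1+\lambda_n).
$$

By (17), the sum of $\tau_n$ over these indices is finite. Since $\Lambda=\infty$, the sequence enters the $\delta$-neighborhood of $\mathcal Z$ infinitely often. By (16), the steps that begin outside this neighborhood have finite total length, and the other steps tend to zero.

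Hence $\limsup_n\operatorname{dist}(p^n,\mathcal Z)\le\delta$ for every $\delta>0$. As $\mathcal Z$ is finite, $p^n$ converges to some $z\in\mathcal Z$. Fact A gives $q^n\to z$.

**Part 1: the support.** Distinct coordinates stay distinct by (10). Suppose that $\eta_i>\eta_j$ and $z_i=z_j=b\in(0,t_*)$. Let $g_n$ be the map (10) at generation $n$. By the mean value theorem,

$$
p_i^n-p_j^n=g_n'(\xi_n)\,(q_i^n-q_j^n)
$$

for some $\xi_n$ between $q_j^n$ and $q_i^n$. Then $\xi_n\to b$. Also $g_n(\xi_n)\to b$, since it lies between $p_j^n$ and $p_i^n$. By (10),

$$
\big(w(\xi_n)+2\lambda_n\xi_n\big)\big(1-g_n'(\xi_n)\big)=w(\xi_n)-\frac{g_n(\xi_n)}{\xi_n}\big(w(\xi_n)-\xi_nw'(\xi_n)\big)\longrightarrow bw'(b)>0 .
$$

So $0<g_n'(\xi_n)<1$ for large $n$, whatever the values of $\lambda_n$. By (5), the positive difference $p_i^n-p_j^n$ is eventually increasing, which contradicts its convergence to zero.

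Thus at most one coordinate of $z$ lies in $(0,t_*)$. If none does, the support has size at most $1/t_*$. If one does, fewer than $1/t_*$ other coordinates are nonzero. In both cases the support has size at most $\lceil1/t_*\rceil$. ∎
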